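\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\par\vspace{8pt}\noindent{\bf #1:}}

\begin{document}
\begin{center}
{\Large\bf A Unification Algorithm for Higher-Order Linear Terms\\[3pt]
with Tame Arguments}\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Dowek \cite{Dowek} showed that unification is decidable when the unknowns have order at most two and those of order two occur once. We extend this to unknowns of every order whose arguments are {\it tame}. This means that a variable abstracted at the top of an argument is used at most once, is not used below an unknown or another such variable, and is applied only to terms of base type, bound variables and constants. Unknowns that occur only as Miller patterns may be repeated freely. Like Dowek, we assume a constant of each base type. We then combine this class with second order matching, and show that deleting any one of the three conditions leads to undecidability.

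\section{An Algorithm for Tame Linear Unification Problems}

We work in the simply typed lambda-calculus. Base types have order one, and the order of a function type exceeds the largest order of its argument types by one. Terms are built from {\it constants}, {\it unknowns} and {\it names}, and only names can be abstracted. The constants may have any order. They form a finite set $\Sigma$, which is part of the input and contains a constant of each base type.

Terms are taken up to $\alpha$-conversion and kept in $\beta$-normal $\eta$-long form, also after a substitution. An {\it atom} is the long form of a constant or of a name, and we write it as the symbol itself. A term is {\it closed} if it has no unknown and no free name. Every type has a closed term. The {\it size} $|t|$ counts occurrences of symbols. A {\it renaming} is a type preserving permutation of the names.

A {\it problem} is a finite set of equations, each between two terms of the same type. A {\it solution} assigns closed terms to the unknowns so that all the equations hold. Equations may have free names. Since $\lambda x.a=\lambda x.b$ and $a=b$ have the same solutions, we assume that all equations have base type.

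\hd{Definition} An occurrence $(Y~u_1 \dots u_n)$ of an unknown is a {\it pattern occurrence} if the $u_i$ are distinct names. A {\it pattern unknown} is one that has only pattern occurrences, and its occurrences are called {\it leaves}. A {\it pattern} is a term whose unknowns are all pattern unknowns. A problem is {\it linear} if every unknown is a pattern unknown or occurs only once.

Let $a=\lambda z_1 \dots z_k.b$ with $b$ of base type. We call $z_1,\dots,z_k$ the {\it parameters} of $a$, and we say that $a$ is {\it tame} if, in $b$,
\begin{itemize}
\item[(T1)] each parameter occurs at most once;
\item[(T2)] no parameter occurs inside an argument of an unknown or of a parameter;
\item[(T3)] each argument of a parameter has base type or is an atom.
\end{itemize}
A problem is {\it tame} if all the arguments of all the occurrences of unknowns are tame.

\hd{Remark} Atoms and terms of base type are tame, and first order unknowns are pattern unknowns. So the tame linear problems include the second order linear problems of \cite{Dowek}, the second order problems with single occurrences decided by Levy \cite{Levy}, and the pattern problems of Miller \cite{Miller91}. Condition (T3) is vacuous for unknowns of order at most four.

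Unknowns may be nested and may be shared between the two sides. For example, with names $f,u,v,z$ and a constant $c$, the equation
$$(F~~\lambda z.(f~(G~(Y~u~v))~z)~~u)=(c~(Y~v~u))$$
is tame and linear. The fragments studied in \cite{LibalMiller,NM,VBN} are incomparable with ours: they allow some repetitions of non-pattern unknowns, but no unknown inside an argument.

\hd{Remark} The proof in \cite{Dowek} shows that a variant of Huet's search tree \cite{Huet} is finite. This fails for tame linear problems of order three. Let $f$ be a name and consider
$$(F~\lambda z.(f~(f~z)))=(f~(G~\lambda z.(f~(f~z)))).$$
There is no solution, because the number of leading symbols $f$ is always even on the left and odd on the right. But two projections give back the same equation, so the tree is infinite.

We shall instead regard the arguments of an unknown that occurs once as a grammar, and decide whether several such grammars, which refer to common pattern unknowns, can be satisfied together. Related ideas are the use of tree automata for higher order matching \cite{ComonJurski}, automata with global equality tests \cite{FTT}, and the reduction of contexts with unboundedly many variables to finitely many cases in proof search \cite{DowekJiang}. The first step adapts the superficial form of \cite{Dowek}.

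\hd{Definition} A {\it generator} is a tame pattern in which every argument of a parameter is an atom or a leaf. Atoms and leaves are generators. A linear problem is {\it superficial} if each equation has the form
$$\ell=p \qquad\text{or}\qquad \ell=(F~g_1 \dots g_n),$$
where $\ell$ is a leaf, $p$ is a pattern, $F$ is not a pattern unknown and the $g_i$ are generators.

\hd{Proposition 1} {\it From a tame linear problem $N$ one can compute a superficial problem whose solutions, restricted to the unknowns of $N$, are exactly the solutions of $N$.}

\medskip
First replace each equation $a=b$ by $(Y~\bar u)=a$ and $(Y~\bar u)=b$, where $Y$ is new and $\bar u$ lists the free names of $a$ and $b$.

Next, consider a proper subterm $e$ of a right side, of base type, such that either its head is a non-pattern unknown, or it is an argument of a parameter and is neither an atom nor a leaf. Here parameters are those of the arguments of unknowns. Replace $e$ by $(Y~\bar u)$, where $Y$ is new and $\bar u$ lists the free names of $e$, and add the equation $(Y~\bar u)=e$.

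The new equation says exactly that $Y=\lambda\bar u.e$, so the solutions are preserved. By (T2) no parameter is free in $e$, so the problem stays tame and linear. Each step decreases the number of such subterms $e$, and when none is left the problem is superficial.

\hd{Proposition 2} {\it Solvability of superficial problems is decidable.}

\medskip
The proof takes five lemmas. Lemma 1 eliminates the non-pattern unknowns. Lemmas 2 and 3 reduce the problem to finding the values of the pattern unknowns one at a time. Lemmas 4 and 5 bound the search for one value.

\hd{Definition} A {\it hypothesis} is a name or a leaf. A {\it scheme} is an expression of base type of one of three forms:
\begin{itemize}
\item a leaf;
\item a {\it rigid} scheme $(h~\lambda\bar x_1.s_1 \dots \lambda\bar x_n.s_n)$, where $h$ is a constant or a name and the $s_l$ are schemes;
\item a {\it hole} $\Box_E$, where $E$ is a finite set of hypotheses.
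\end{itemize}
The free names of $\Box_E$ are those of $E$. The schemes without holes are the patterns of base type.

For a generator $g=\lambda\bar z.b$, the scheme $\hat g$ is obtained from $b$ by replacing each subterm $(z~e_1 \dots e_k)$ headed by a parameter with $\Box_E$, where $E$ is the set of those $e_i$ that are not constants. Thus $\hat\ell=\ell$ for a leaf, and for an atom
$$\hat h=(h~\lambda\bar x_1.\Box_{\bar x_1} \dots \lambda\bar x_n.\Box_{\bar x_n}).$$

A {\it goal} is a triple $\gamma=(s,R,\Delta)$ consisting of a scheme, a finite set of generators and a finite set of hypotheses. Its type is that of $s$. A {\it step} is
$$(\Box_E,R,\Delta)\ \to\ (\hat g,R,\Delta\cup E),$$
where $g\in\Sigma\cup R\cup\Delta\cup E$ and $\hat g$ has the type of the hole. Among these generators, only a member of $R$ can have a hole as its scheme. Hence the sets $E$ met in a sequence of steps come from the first scheme or from $R$, and only finitely many goals are reachable from a given one.

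Let $\sigma$ assign closed terms to the pattern unknowns. For terms $t$ of base type without unknowns, the relation $t\models\gamma$, which depends on $\sigma$, is defined inductively:
\begin{itemize}
\item[(a)] $\sigma\ell\models(\ell,R,\Delta)$;
\item[(b)] $(h~\lambda\bar x_1.t_1 \dots \lambda\bar x_n.t_n)\models((h~\lambda\bar x_1.s_1 \dots \lambda\bar x_n.s_n),R,\Delta)$ if $t_l\models(s_l,R,\Delta)$ for all $l$, the names $\bar x_l$ being fresh;
\item[(c)] $t\models\gamma$ if $\gamma\to\gamma'$ and $t\models\gamma'$.
\end{itemize}
This relation is preserved when the same renaming is applied to $t$ and $\gamma$, and when hypotheses are added to $\Delta$.

\hd{Lemma 1} {\it Let $g_1,\dots,g_n$ enumerate $R\cup\Delta\cup E$, possibly with repetitions and additional constants. Then $t\models(\Box_E,R,\Delta)$ if and only if $t=(f~\sigma g_1 \dots \sigma g_n)$ for some closed term $f$.}

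\medskip
Call $m$ a {\it witness} of $t$ over $\bar g$ if $\lambda\bar w.m$ is closed and $t=m[\bar w:=\sigma\bar g]$. Any term $m$ of base type with $\lambda\bar w.m$ closed has the form
$$m=(w~\lambda\bar y_1.m_1 \dots \lambda\bar y_k.m_k),$$
where $w$ is some $w_i$ or a constant. Let $g=\lambda z_1 \dots z_k.b$ be $g_i$ in the first case and the constant in the second, with the bound names of $b$ fresh. By (T2), no occurrence of a parameter in $b$ lies below an unknown or another parameter. Therefore $m[\bar w:=\sigma\bar g]$ is obtained from $\sigma b$ by replacing each subterm $(z_l~\sigma\bar e)$ with
$$t_l=m_l[\bar w:=\sigma\bar g,\ \bar y_l:=\sigma\bar e]. \eqno(*)$$

Suppose that $m$ is a witness of $t$. Then $m_l$ is a smaller witness of $t_l$ over $\bar g,\bar e$. By induction $t_l\models(\Box_{E_l},R,\Delta\cup E)$, where $\Box_{E_l}$ is the hole of $\hat g$ that replaces $(z_l~\bar e)$. Rules (a) and (b) give $t\models(\hat g,R,\Delta\cup E)$, and rule (c) concludes.

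Conversely, a derivation of $t\models(\Box_E,R,\Delta)$ selects a generator $g=\lambda\bar z.b$ by (c), and then follows $\hat g$ down to its holes by (a) and (b). So $t$ is $\sigma b$ with some term $t_l$ in place of each $(z_l~\sigma\bar e)$. By induction on the derivation, $t_l$ has a witness $m_l$ over $\bar g,\bar e$. By (T1) this prescribes at most one $m_l$ for each $l$. If $z_l$ does not occur in $b$, take any closed $m_l$. By $(*)$, the resulting $m$ is a witness of $t$.

\hd{Definition} A {\it system} is a finite set of pairs $(\ell,\gamma)$ of a leaf and a goal of the same type. It is solved by $\sigma$ if $\sigma\ell\models\gamma$ for each pair. Translate $\ell=p$ into $(\ell,(p,\emptyset,\emptyset))$, and $\ell=(F~\bar g)$ into $(\ell,(\Box_\emptyset,\{\bar g\},\emptyset))$. As $F$ occurs only once, Lemma 1 shows that a superficial problem is solvable if and only if its translation is.

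Let the unknowns of a system be listed as $Y_1,\dots,Y_k$, and write $\sigma Y_i=\lambda\bar u_i.t_i$ with $t_i$ of base type. We call $\sigma$ {\it reduced} if every name of $\bar u_i$ is free in $t_i$, no $t_i$ is a renaming of a $t_j$ with $j\neq i$, and $|t_1|\leq\dots\leq|t_k|$.

\hd{Lemma 2} {\it From a system $S$ one can compute finitely many systems, each with a listing of its unknowns, with the following properties. If one of them is solvable, so is $S$. If $S$ is solvable, one of them has a reduced solution.}

\medskip
Consider the substitutions $\theta$ that send each unknown to a term $\lambda\bar u.(Y'~\bar v)$, where $Y'$ is new and $\bar v$ is a list of distinct members of $\bar u$. Different unknowns may use the same $Y'$. Up to the choice of the new unknowns there are finitely many such $\theta$, and they send leaves to leaves. Take all the systems $\theta S$ with all listings.

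Leaves enter the definition of $\models$ only through their values, so $\sigma'$ solves $\theta S$ if and only if $\sigma'\theta$ solves $S$. Every $\sigma$ can be written as $\sigma'\theta$ with $\sigma'$ reduced: delete the unused arguments, keep one unknown for each class of bodies that are equal up to renaming, and sort by size.

\hd{Remark} For a set $U$ of names, let $\gamma|U$ be obtained from $\gamma=(s,R,\Delta)$ by keeping in $\Delta$ only the hypotheses whose free names all lie in $U$. The components $s$ and $R$ are unchanged. A reduced $\sigma$ has two properties.
\begin{itemize}
\item[(R1)] {\it Distinct leaves have distinct values.} If $\sigma(Y_i~\bar v)=\sigma(Y_j~\bar w)$, then $t_i$ is a renaming of $t_j$, so $i=j$. Comparing the two sides at an occurrence in $t_i$ of each name of $\bar u_i$ gives $\bar v=\bar w$.
\item[(R2)] {\it If $t\models\gamma$ and $U$ is the set of free names of $t$, then $t\models\gamma|U$.} Suppose that the derivation selects $g\in\Delta$ at a subterm $t'$ of $t$. Then $g$ is the head of $t'$, or $g$ is a leaf with value $t'$. In both cases the free names of $g$ are free in $t'$. They are not among the fresh names introduced by (b), so they lie in $U$.
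\end{itemize}

\hd{Definition} Fix a system $S$ with unknowns $Y_1,\dots,Y_k$, and for each $i$ fix a leaf $(Y_i~\bar u_i)$. Let $\mathcal T$ be the finite set of all subexpressions of the types of the constants and of the symbols of $S$. Let $K$ bound the sizes of the schemes and sets $R$ in $S$, and the size of $\hat g$ whenever $g$ is a constant, a leaf or a name with type in $\mathcal T$.

A goal $(s,R,\Delta)$ is {\it admissible} if all its names have types in $\mathcal T$ and $s$ and $R$ each have total size at most $K$. There is no bound on $\Delta$. The goals of $S$ are admissible. Admissibility is preserved by renaming, by restriction, by passing to the premises of (b), and by steps, since $|\hat g|\leq|g|$. From now on all goals are admissible. The {\it active} names of a goal are the free names of $s$ and $R$. There are at most $2K$ of them.

Fix a set $W$ with $2K$ names of each type in $\mathcal T$, disjoint from all the $\bar u_i$. Let $L_i$ be the set of goals $\gamma$ of the type of $(Y_i~\bar u_i)$ such that $\gamma=\gamma|\bar u_i$ and the active names of $\gamma$ lie in $\bar u_i\cup W$. This set is finite and computable. A {\it profile} is a family of subsets $P_i\subseteq L_i$. It {\it accepts} a pair $((Y_j~\bar v),\gamma)$ if some renaming $\rho$ satisfies
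$$\rho\bar v=\bar u_j \qquad\text{and}\qquad \rho(\gamma|\bar v)\in P_j.$$

An {\it $i$-term} is a pattern of base type whose unknowns are among $Y_1,\dots,Y_{i-1}$. Given a profile, we define a decidable relation $p\Vdash\gamma$ between $i$-terms and goals, which involves no substitution:
\begin{itemize}
\item $\ell\Vdash\gamma$ if the profile accepts $(\ell,\gamma)$;
\item $(h~\lambda\bar x_1.p_1 \dots \lambda\bar x_n.p_n)\Vdash\gamma$ if $\gamma\to^*((h~\lambda\bar x_1.s_1 \dots \lambda\bar x_n.s_n),R,\Delta)$ and $p_l\Vdash(s_l,R,\Delta)$ for all $l$, the names $\bar x_l$ being fresh.
\end{itemize}
This relation is also invariant under renaming.

A goal of $P_i$ is {\it trivial} if zero or more steps lead from it to a goal with scheme $(Y_i~\bar u_i)$. The profile is {\it consistent} if it accepts every pair of $S$ and, for each $i$, there is an $i$-term $p_i$ of the type of $(Y_i~\bar u_i)$, with free names in $\bar u_i$, such that $p_i\Vdash\gamma$ for every nontrivial $\gamma\in P_i$.

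\hd{Lemma 3} {\it If $S$ has a consistent profile, it has a solution. If $S$ has a reduced solution, it has a consistent profile.}

\medskip
Given a consistent profile, define successively $t_i=\sigma p_i$ and $\sigma Y_i=\lambda\bar u_i.t_i$. With $\sigma$ now fixed, we show by induction on $i$ that $t_i\models\gamma$ for all $\gamma\in P_i$.

Once this is known for an index $j$, renaming and adding hypotheses show that $\sigma\ell\models\gamma$ for every accepted pair $(\ell,\gamma)$ where $\ell$ has head $Y_j$. Assume it for all $j<i$. Then induction on the $i$-term $p$ shows that $p\Vdash\gamma$ implies $\sigma p\models\gamma$. This settles the nontrivial goals of $P_i$, and the trivial ones hold by (a) and (c). Since the pairs of $S$ are accepted, $\sigma$ solves $S$.

Now let $\sigma$ be a reduced solution, and put $P_i=\{\gamma\in L_i : t_i\models\gamma\}$. Suppose that $\sigma(Y_j~\bar v)\models\gamma$. By (R2), $\sigma(Y_j~\bar v)\models\gamma|\bar v$. A renaming that sends $\bar v$ to $\bar u_j$ and the other active names into $W$ then sends $\gamma|\bar v$ into $P_j$. So the profile accepts every pair that is true under $\sigma$, and in particular the pairs of $S$.

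Obtain $p_i$ from $t_i$ as follows. Among the proper subterms of $t_i$ that are values of leaves, take the maximal ones, and replace each by its leaf. Such a subterm $\sigma(Y_j~\bar v)$ has size $|t_j|<|t_i|$, so $j<i$. Thus $p_i$ is an $i$-term with free names $\bar u_i$, and $\sigma p_i=t_i$.

Let $p$ be a subscheme of $p_i$ and suppose that $\sigma p\models\gamma$. If $p=p_i$, suppose also that $\gamma$ is a nontrivial goal of $P_i$. We show $p\Vdash\gamma$ by induction on $p$. If $p$ is a leaf, the pair is true and hence accepted. Otherwise, the derivation of $\sigma p\models\gamma$ begins with steps $\gamma\to^*\gamma'$ followed by (a) or (b). Rule (a) would make $\sigma p$ the value of the leaf in $\gamma'$. For $p\neq p_i$ this contradicts the construction of $p_i$. For $p=p_i$ that leaf is $(Y_i~\bar u_i)$ by (R1), so $\gamma$ would be trivial. Hence the rule is (b), and the induction hypothesis applies to its premises.

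\hd{Definition} It remains to decide whether $p_i$ exists. The difficulty is that the names in scope and the hypotheses about them accumulate without bound along a branch. Fix a profile, an index $i$ and a number $q\geq1$. Let $r\geq1$ bound the number of arguments of the $Y_j$.

A {\it configuration} is a tuple $C=(V,\gamma_1,\dots,\gamma_q)$, where $V$ is a finite set of names with types in $\mathcal T$ and the $\gamma_\alpha=(s_\alpha,R_\alpha,\Delta_\alpha)$ are goals of one type. It is {\it realized} by an $i$-term $p$ if the free names of $p$ lie in $V$ and $p\Vdash\gamma_\alpha$ for all $\alpha$. Let $A(C)$ be the set of all active names of its goals, and put
$$C|U=(V\cap U,\gamma_1|U,\dots,\gamma_q|U).$$
A {\it view} of $C$ is a pair $(U,\,C|(A(C)\cup U))$ with $U\subseteq V$ and $|U|\leq r$.

We write $C\approx C'$ if, after a renaming of $C'$, the two configurations have the same $s_\alpha$ and $R_\alpha$, hence the same set $A$ of active names, and every view of either is sent to a view of the other by a renaming that fixes $A$ pointwise.

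This is an equivalence relation, and one can compute a bound $B$ on its number of classes. Indeed $|A|\leq2Kq$, so we may rename $A$ into a fixed finite set. A view has at most $r$ further free names, which can be moved into a second fixed finite set. Over these names there is a finite, computable set of possible views. A class is determined by the $s_\alpha$, the $R_\alpha$ and a subset of this set.

The {\it height} of a leaf is $1$. That of $(h~\lambda\bar x_1.p_1 \dots \lambda\bar x_n.p_n)$ is one more than the largest height of the $p_l$, or $1$ if $n=0$.

\hd{Lemma 4} {\it If $C\approx C'$ and $C$ is realized by a term $p$, then $C'$ is realized by a term of the same height.}

\medskip
We argue by induction on the height. We may assume that the initial renaming has been performed, so that $C'=(V',\gamma'_1,\dots,\gamma'_q)$ with $\gamma'_\alpha=(s_\alpha,R_\alpha,\Delta'_\alpha)$. For each $U\subseteq V$ with $|U|\leq r$ there is then a renaming $\rho$ fixing $A$ such that
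$$\rho U\subseteq V' \qquad\text{and}\qquad \rho(C|(A\cup U))=C'|(A\cup\rho U). \eqno(**)$$
Only the values of $\rho$ on $A\cup U$ matter here.

If $p=(Y_j~\bar v)$, apply $(**)$ to $U=\bar v$. Then $\rho(\gamma_\alpha|\bar v)=\gamma'_\alpha|\rho\bar v$ for all $\alpha$, so $(Y_j~\rho\bar v)$ realizes $C'$.

Let $p=(h~\lambda\bar x_1.p_1 \dots \lambda\bar x_n.p_n)$, with the $\bar x_l$ fresh for both configurations. For each $\alpha$ there is a sequence
$$\gamma_\alpha\to^*((h~\lambda\bar x_1.s_{\alpha1} \dots \lambda\bar x_n.s_{\alpha n}),\,R_\alpha,\,\Delta_\alpha\cup E_\alpha)$$
such that each $p_l$ realizes
$$C_l=\bigl(V\cup\bar x_l,\ (s_{\alpha l},R_\alpha,\Delta_\alpha\cup E_\alpha)_{\alpha\leq q}\bigr).$$
We call $C_1,\dots,C_n$ a {\it decomposition} of $C$. Here $E_\alpha$ is the union of the sets carried by the holes in the sequence. Each of these holes is $s_\alpha$ or is $\hat g$ for some $g\in R_\alpha$, so the free names of $E_\alpha$ lie in $A$.

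If $h$ is a constant, put $h'=h$. Otherwise apply $(**)$ to $U=\{h\}$ and put $h'=\rho h\in V'$. All the steps of a sequence, except possibly the last, select members of $R_\alpha$. For each $\alpha$ there are two cases.
\begin{itemize}
\item The sequence is empty, or its last step selects a member of $\Sigma\cup R_\alpha\cup E_\alpha$. Then $h$ is a constant or lies in $A$. So $h'=h$, and the same steps can be made from $\gamma'_\alpha$.
\item The last step selects a member of $\Delta_\alpha$. As its scheme is rigid, this member is the name $h$. By $(**)$ we have $h'\in\Delta'_\alpha$, so from $\gamma'_\alpha$ we can make the same steps but select $h'$ in the last one. The schemes of $h$ and $h'$ differ only in their heads.
\end{itemize}
Thus $C'$ has a decomposition $C'_1,\dots,C'_n$ with head $h'$ and with the same $s_{\alpha l}$ and $E_\alpha$.

We claim that $C_l\approx C'_l$. They have the same schemes and the same $R_\alpha$, and their set $A_l$ of active names is contained in $A\cup\bar x_l$. Let $U\subseteq V\cup\bar x_l$ with $|U|\leq r$, and apply $(**)$ to $U\setminus\bar x_l$. As the names $\bar x_l$ are fresh, we may choose this $\rho$ to fix them as well. Then $\rho$ fixes every $s_{\alpha l}$, $R_\alpha$ and $E_\alpha$. No hypothesis of $\Delta_\alpha$ or $\Delta'_\alpha$ mentions a name of $\bar x_l$, so
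$$\rho(C_l|(A\cup\bar x_l\cup U))=C'_l|(A\cup\bar x_l\cup\rho U).$$
Restricting further gives $\rho(C_l|(A_l\cup U))=C'_l|(A_l\cup\rho U)$, and $\rho U\subseteq V'\cup\bar x_l$. The same argument applies with $C$ and $C'$ exchanged, which proves the claim.

By induction, $C'_l$ is realized by a term $p'_l$ of the same height as $p_l$. Then $(h'~\lambda\bar x_1.p'_1 \dots \lambda\bar x_n.p'_n)$ realizes $C'$.

\hd{Lemma 5} {\it A realizable configuration is realized by a term of height at most $B$.}

\medskip
Let $Z_n$ be the set of configurations realized by a term of height at most $n$, so that $Z_0=\emptyset$. A configuration lies in $Z_{n+1}$ if and only if it is realized by a leaf or has a decomposition, with head in $\Sigma\cup V$, whose members all lie in $Z_n$. So the increasing sequence $Z_n$ is constant as soon as two consecutive sets agree. By Lemma 4, each $Z_n$ is a union of classes of $\approx$. Hence the sequence increases at most $B$ times.

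\medskip
We can now prove Proposition 2. Translate the problem into a system, and enumerate the systems given by Lemma 2 and all their profiles. By Lemmas 2 and 3, the problem is solvable if and only if one of these profiles is consistent. To test whether $p_i$ exists, let $\gamma_1,\dots,\gamma_q$ be the nontrivial goals of $P_i$. If $q=0$, a constant will do. Otherwise, by Lemma 5 applied to $(\bar u_i,\gamma_1,\dots,\gamma_q)$, it suffices to try the finitely many $i$-terms of height at most $B$ with free names in $\bar u_i$. Together with Proposition 1, this gives the main result.

\hd{Theorem 1} {\it Over signatures with a constant of each base type, solvability of tame linear problems is decidable, with no bound on the order of the unknowns, constants or names.}

\hd{Remark} The theorem applies under a mixed prefix whose first block is universal and declares a constant of each base type. This is the setting of the strongest version in \cite{Dowek}, where the unknowns have order at most two and the constants and bound variables have order at most three.

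Take the first block for $\Sigma$, and regard the other universal variables as names. Replace each unknown $X$ by $(X'~\bar u)$, where $\bar u$ lists those of them declared before $X$. This is Miller's raising \cite{Miller92}, and it preserves solvability. The new arguments are atoms, so tameness is preserved. An occurrence $(X~\bar v)$ becomes a pattern occurrence if $\bar v$ consists of distinct bound names and universal variables declared after $X$. In particular, first order unknowns become pattern unknowns.

\hd{Corollary} {\it Under such a prefix, unification is decidable when the unknowns have order at most four, those of order greater than one occur once, and their arguments satisfy} (T1) {\it and} (T2).

\hd{Remark} The algorithm decides solvability. It does not produce a complete set of unifiers, and we do not determine the complexity of the problem.

\section{An Algorithm that Combines Tame Linear Unification and Second Order Matching}

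\hd{Remark} In \cite{Dowek}, linear unification is used to build a procedure that covers first order unification and second order matching \cite{HuetLang}, but may return no answer on other inputs. Prehofer \cite{Prehofer} decides the equations between an arbitrary second order term and a pattern whose unknowns are neither repeated nor shared with that term. We show that such equations can be added to any tame linear problem, even when their second order unknowns also occur in it.

Call an unknown {\it flat} if, in all its occurrences, each argument has base type or is an atom. Unknowns of order at most two are flat, and remain so after raising.

\hd{Theorem 2} {\it Over signatures with a constant of each base type, solvability of $N\cup M$ is decidable when $N$ by itself is tame and linear and, in every equation $t=p$ of $M$,
\begin{itemize}
\item the unknowns of $t$ are flat in $N\cup M$, with any number of occurrences;
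\item $p$ is a pattern, each of whose unknowns occurs only once in $N\cup M$.
\end{itemize}}

The construction of Proposition 1 preserves flatness, so we may assume that $N$ is superficial. The {\it depth} of a subterm of base type is the number of heads above it. Let $d$ exceed the depth of all such subterms in the right sides of $M$.

Say that a term {\it fits} $p$ if it has the same heads as $p$ outside the leaves of $p$ and, at the position of each leaf $(X~\bar v)$, has a subterm whose free names lie in $\bar v$. The unknowns of $p$ occur nowhere else. So an assignment $\sigma$ of the other unknowns extends to a solution of $t=p$ if and only if $\sigma t$ fits $p$.

A {\it truncation} is a term $\lambda\bar z.b$ without free names in which the heads at depth less than $d$ are constants or names, and each subterm at depth $d$ is a pattern occurrence of its own new unknown. Each type has finitely many truncations, up to the choice of the new unknowns. The algorithm enumerates the substitutions $\theta$ of truncations for the unknowns of the left sides of $M$. It answers yes if, for one of them, $\theta t$ fits $p$ for each equation $t=p$ of $M$ and $\theta N$ is solvable.

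Theorem 1 decides the last condition, because $\theta N$ is tame and linear. Indeed, a leaf of $N$ becomes a pattern in which no parameter is free. If $\theta$ replaces a non-pattern unknown $F$ of $N$, the right side $(F~\bar g)$ becomes $b[\bar z:=\theta\bar g]$. As $F$ is flat, each new unknown of $b$ occurs once in this term, with arguments that have base type or are atoms. The terms $\theta g_i$ may be copied, but they are patterns.

Suppose that the algorithm answers yes. Take a solution $\tau$ of $\theta N$, extended arbitrarily to the remaining new unknowns. Applying $\tau$ creates no free name, so each $\tau\theta t$ still fits $p$. Hence $\tau\theta$ extends to a solution of $N\cup M$.

Conversely, let $\sigma$ solve $N\cup M$. Obtain $\theta F$ from $\sigma F$ by replacing each subterm $e$ at depth $d$ with $(H~\bar x)$, where $H$ is new and $\bar x$ lists exactly the free names of $e$. Put $\tau H=\lambda\bar x.e$, and let $\tau$ agree with $\sigma$ on the other unknowns. Then $\sigma=\tau\theta$, so $\tau$ solves $\theta N$.

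By flatness and induction on $t$, the new unknowns occur in $\theta t$ only at depth at least $d$, with arguments that have base type or are atoms. So $\tau$ changes no head at depth less than $d$. Each $\tau H$ uses all its arguments, and substituting an atom or a term of base type for a name erases nothing. So $\tau$ also preserves the set of free names of every subterm of $\theta t$. As $\sigma t=\tau\theta t$ fits $p$, so does $\theta t$.

\section{Classes for which There Is No Algorithm}

\hd{Remark} Linearity cannot be relaxed to two occurrences, even at order two \cite{Levy,LevyVeanes}. We show that none of the tameness conditions can be deleted either. In each case undecidability appears at the least order where the deleted condition is not vacuous. There is a single base type $\iota$, and in all the problems constructed every unknown of order greater than one occurs exactly once.

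\hd{Proposition 3} {\it Solvability is undecidable for linear problems with unknowns of order at most three whose arguments satisfy} (T2) {\it and} (T3).

\medskip
We use overlapping equality tests, an idea that goes back to Mongy's work on tree automata \cite{Mongy}. Let $(\alpha_i,\beta_i)$, $1\leq i\leq k$, be an instance of Post's correspondence problem \cite{Post} over $\{0,1\}$. The constants are $0,1:\iota\to\iota$ and $\varepsilon:\iota$, and $\alpha x$ denotes the letters of the word $\alpha$ applied to $x$. Take ternary names $\mathsf l,\mathsf r$ and a name $\mathsf o:\iota$, and consider
$$(F~a_1 \dots a_k~\mathsf o)=(\mathsf l~\varepsilon~\varepsilon~(G~b~c)),$$
where
\begin{align*}
a_i&=\lambda xyz.(\mathsf l~x~y~(\mathsf r~(\alpha_i x)~(\beta_i y)~z)),\\
b&=\lambda xyz.(\mathsf r~x~y~(\mathsf l~x~y~z)),\\
c&=\lambda x.(\mathsf r~x~x~\mathsf o).
\end{align*}

In a value of either side, follow the third argument as long as the head is $\mathsf l$ or $\mathsf r$. On the left, this path has an even number of nodes and stops at $\mathsf o$ or at a constant. On the right, it stops at a constant after an odd number of nodes, or at $\mathsf o$ after a positive even number. So a common value has nodes $(\mathsf l~x_j~y_j~\cdot)$ and $(\mathsf r~x'_j~y'_j~\cdot)$ for $j=1,\dots,n$ with $n\geq1$, followed by $\mathsf o$.

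The left side gives $x'_j=\alpha_{i_j}x_j$ and $y'_j=\beta_{i_j}y_j$ for some indices $i_j$. The right side gives $x_1=y_1=\varepsilon$, $x_{j+1}=x'_j$, $y_{j+1}=y'_j$ and $x'_n=y'_n$. Hence $\alpha_{i_n}\cdots\alpha_{i_1}=\beta_{i_n}\cdots\beta_{i_1}$. Conversely, a solution of the instance determines closed terms $x_j,y_j,x'_j,y'_j$ with these properties, and the corresponding term is a value of both sides.

\hd{Proposition 4} {\it Solvability is undecidable for linear problems with unknowns of order at most three whose arguments satisfy} (T1) {\it and} (T3).

\medskip
Second order unification, with one base type and constants of order at most two, is undecidable \cite{Goldfarb}. By naming subterms with first order unknowns, we may assume that each second order unknown $G$, of arity $n$, occurs only in equations
$$(G~\bar x_j)=y_j \qquad (1\leq j\leq m),$$
where $m\geq1$ and $\bar x_j,y_j$ are first order unknowns. For each $G$, take new unknowns $F,H,Y$, names $u_1,\dots,u_n$ of base type, and names $c,d,e$ of arities $1$, $m+1$, $n+1$. Replace the $m$ equations by
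$$(F~~\lambda\bar z.(c~(H~e~\bar z))~~\bar u~~d)=
(d~(c~(e~\bar u~(Y~\bar u)))~(c~(e~\bar x_1~y_1)) \dots (c~(e~\bar x_m~y_m))).$$

A solution $\sigma$ of the old equations gives a solution of the new one, with $Y=\sigma G$,
$$H=\lambda e\bar z.(e~\bar z~(\sigma G~\bar z)),\qquad
F=\lambda k\bar ud.(d~(k~\bar u)~(k~\sigma\bar x_1) \dots (k~\sigma\bar x_m)).$$

Conversely, let $\sigma$ solve the new equation, and write $\sigma H=\lambda e\bar z.b$. The body of $\sigma F$ must apply its last argument to $m+1$ calls of its first argument. Let $\bar s_0,\dots,\bar s_m$ be the values of the arguments of these calls. Then
$$b[\bar z:=\bar s_0]=(e~\bar u~(\sigma Y~\bar u)),\qquad
b[\bar z:=\bar s_j]=(e~\sigma\bar x_j~\sigma y_j)\quad(1\leq j\leq m).$$
Each member of a list $\bar s_j$ has as its head $c$, $d$, some $u_l$ or a constant, and never $e$. Therefore $b=(e~b_1 \dots b_n~b')$. As $b$ does not contain the names $\bar u$, the first equality forces $b_l=z_{\pi(l)}$ for a permutation $\pi$. The other equalities then say that substituting $\sigma x_{jl}$ for each $z_{\pi(l)}$ in $b'$ gives $\sigma y_j$. Since $\sigma y_1$ is closed, $b'$ does not contain $e$. So $G=\lambda z_{\pi(1)} \dots z_{\pi(n)}.b'$ is closed and solves the old equations.

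\hd{Proposition 5} {\it Solvability is undecidable for linear problems with unknowns of order at most five whose arguments satisfy} (T1) {\it and} (T2).

\medskip
In the equation of Proposition 3, replace each of the two occurrences $(X~\bar a)$ of an unknown by $(X'~\lambda g.(g~\bar a))$. The new unknown has order five, and its argument satisfies (T1) and (T2). The two terms have the same possible values: given $X$, take $X'=\lambda k.(k~X)$, and given $X'$, take $X=\lambda\bar w.(X'~\lambda g.(g~\bar w))$.

\hd{Remark} By Proposition 5, the bound four in the Corollary is optimal. Proposition 4 places parameters below an unknown. We do not know whether Theorem 1 still holds if (T2) is weakened only by allowing a parameter below another parameter.

\end{document}
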